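# The price of separation in observer-based interfaces for right-invertible linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer-based interface refines a correct-by-design controller to a noisy, partially observed linear system. Its precision is the largest root-mean-square output deviation over time, a criterion that the LQG separation theorem does not cover. We determine the worst-case order of the loss incurred when a Kalman filter is followed by a linear law designed without knowledge of the sensors, the noise or the initial uncertainty. We consider stabilisable plants of order $n$ that are right-invertible from input to specification output and have no zeros on the unit circle. One such law comes within a factor $220\sqrt n$ of every causal interface with mean-square bounded deviations, including nonlinear ones that know all the data. It answers each innovation by minimising a quadratic cost discounted by the power $-3/4$ of the innovation's age. The order $\sqrt n$ cannot be improved, whereas the usual LQ gain can lose a factor $2n-5$.

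## 1 Introduction

A correct-by-design controller is synthesised on an ideal model. Its guarantees reach the physical system through an interface [2], and they hold up to the precision of that interface. This precision must be valid at every time, including the transient after start-up or after a sensor fault.

Haesaert, Van den Hof and Abate [1] constructed interfaces for noisy, partially observed linear systems from an observer gain $L$ and a feedback gain $K$. To select the gains they drop the initial condition. What remains is an LQG problem, in which $K$ can be computed without reference to sensors or noise. They call this choice semi-optimal.

We ask how much of this separation survives for the precision itself. Can the feedback part be designed once, from the plant alone, and remain close to the best possible interface for all sensors and all noise statistics?

#### Contributions

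We answer this question for linear feedback parts and for stabilisable, right-invertible plants without zeros on the unit circle.

- An explicit time-invariant law of finite order, driven by the time-varying Kalman filter, loses at most a factor $220\sqrt n$ (Theorem 1).
- For each $n\ge4$ there is a plant on which every linear law designed from the plant alone loses at least $\sqrt{(n-3)/3}$ (Theorem 2).
- Both halves of the LQG design have to change. The LQ gain can lose a factor $2n-5$, and constant gains $K,L$ can lose an unbounded factor already for $n=2$ (Propositions 1 and 2).

#### Related work

Exact separation is classical for additive quadratic costs [3, 4]. Observer-based synthesis with formal guarantees has been developed further in [5, 6]. Closest to our setting, Stamouli, Tsiamis and Pappas [7] bound the output distance uniformly in time, for Kalman filters started in steady state, and optimise their bound by semidefinite programming. The bounds of [1, 7] are not compared with the best achievable precision, and we know of no earlier separation result for that benchmark.

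Observer-based and LQ designs are known to produce poor transients in some cases [8, 9]. Quadratic certificates can also overestimate a transient peak by a factor linear in $n$ [10], and our proof does not use them.

For a single initial error of unknown direction and no further noise, our problem is that of linearly lifting a quotient space of dimension at most $n$. There a square root is classical [11, 12]. Our lower bound adapts the standard trace argument of that theory, with a fourth-moment estimate as in [13]. The new difficulty lies in the upper bound: innovations arrive at all times with unknown covariances, and the responses to them accumulate.

We describe a controller by its closed-loop responses, as in [14]. Lemma 3 refines the use of shift invariance in pointwise inequalities for exponential sums [15], and Lemma 4 uses an inequality from dilation theory [16]. The example for the LQ gain borrows the widely separated time scales of [17, 18].

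#### Structure of the article

Sections 2 and 3 give the setting and the problem. The interface is constructed in Section 4 and its precision is bounded in Section 5. Section 6 contains the lower bounds, and Section 7 revisits the building model of [1].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. A one-sided sequence is identified with its generating series in $s$, its first entry being the constant term. The square-summable sequences form the space $\mathcal H_2$.

### 2.1 Interfaces and their precision

As in [1], the system is

$$x(t+1)=Ax(t)+Bu(t)+Fw_1(t),\qquad y(t)=Cx(t)+Ew_2(t),\qquad z(t)=Hx(t),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z\in\mathbb R^q$. The noises are standard Gaussian and white, $x(0)\sim\mathcal N(x_0,P_0)$, and all three are independent. We call $(A,B,H)$ the *plant* and $(C,E,F,P_0)$ the *environment*.

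The correct-by-design controller supplies a deterministic trajectory $(\bar x,\bar u)$ of the noiseless model, with $\bar x(0)=x_0$. The deviations from it are

$$\xi=x-\bar x,\qquad \mu=u-\bar u,\qquad \zeta=H\xi,\qquad \tilde y=y-C\bar x .$$

**Definition 1 (Interface, precision).** An interface $\mathcal F$ is a sequence of measurable maps $\mu(t)=\mathcal F_t(\tilde y(0),\dots,\tilde y(t-1))$. If $\xi$ and $\mu$ are bounded in $L^2$, its precision is

$$\varepsilon(\mathcal F)=\sup_{t\ge0}\|\zeta(t)\|_{L^2}.$$

Otherwise $\varepsilon(\mathcal F)=\infty$. The optimal precision in a given environment is $\varepsilon^\star=\inf_{\mathcal F}\varepsilon(\mathcal F)$.

The matrix inequalities of [1, Sec. 6] bound this quantity, and through it the expected output distance. The infimum includes nonlinear and time-varying interfaces tailored to the environment.

### 2.2 Innovations

Let $\mathcal Y_t$ be the $\sigma$-algebra generated by $\tilde y(0),\dots,\tilde y(t-1)$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal Y_t]$ and $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$. The estimate, its error and its innovation are

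$$\hat\xi(t)=\mathbb E_t\xi(t),\qquad e(t)=\xi(t)-\hat\xi(t),\qquad \iota(t)=\Delta_t\xi(t).$$

They satisfy

$$\hat\xi(0)=0,\qquad \hat\xi(t+1)=A\hat\xi(t)+B\mu(t)+\iota(t+1).\tag{1}$$

This is the observer of [1] with the time-varying Kalman gain $L_t$ started from $P_0$, since $\iota(t+1)=L_t(\tilde y(t)-C\hat\xi(t))$.

A *trajectory from $x$* is a sequence $(x_k,u_k)_{k\ge1}$ with $x_1=x$ and $x_{k+1}=Ax_k+Bu_k$. Its output is $z_k=Hx_k$. The following facts are standard.

**Lemma 1.** *For interfaces with square-integrable inputs, $\mathcal Y_t$, $e(t)$ and $\iota(t)$ do not depend on the interface. For each $l\ge1$, the sequence $(\Delta_l\xi(l+k-1),\Delta_l\mu(l+k-1))_{k\ge1}$ is a trajectory from $\iota(l)$.*

**Proof.** Let $\xi^0,\tilde y^0$ be the deviations for $\mu=0$. Then $\xi(t)-\xi^0(t)$ is a linear function of $\mu(0),\dots,\mu(t-1)$, so it is $\mathcal Y_{t-1}$-measurable. By induction, $\mathcal Y_t$ is generated by $\tilde y^0(0),\dots,\tilde y^0(t-1)$. Hence $e(t)=\xi^0(t)-\mathbb E_t\xi^0(t)$ and $\iota(t)=\Delta_t\xi^0(t)$. For the last claim, apply $\Delta_l$ to the state equation and use $\Delta_lw_1(t)=0$ for $t\ge l$. ∎

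## 3 Problem statement

The interface of [1] applies $-K$ to the estimated deviation. The LQ gain $K^*$ chosen there minimises $\sum_k\|z_k\|^2$ among square-summable trajectories, so it depends on the plant only. We keep this property and allow memory.

**Definition 2 (Separated interface).** A separated interface has the form

$$\mu(t)=\sum_{l\le t}K_{t,l}\,\hat\xi(l),$$

with matrices $K_{t,l}$ that depend on the plant only. Its *loss* is the least $\gamma\le\infty$ such that its precision is at most $\gamma\varepsilon^\star$ in every environment with $\varepsilon^\star<\infty$. The *price of separation* of a plant is the infimum of these losses.

We seek the worst-case order in $n$ of the price of separation over the following class.

**Assumption 1.** The pair $(A,B)$ is stabilisable, and $\begin{bmatrix}A-\lambda I&B\\H&0\end{bmatrix}$ has full row rank whenever $|\lambda|=1$.

The assumption holds generically when $q\le\min(m,n)$. It allows unstable poles, delays and non-minimum-phase zeros. It excludes plants with more specification outputs than inputs.

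## 4 Interface synthesis with a discounted criterion

### 4.1 Constraints on the output

Under Assumption 1, the outputs available from a given state are cut out by finitely many linear constraints. Let $S$ be the left shift, $(Sf)_k=f_{k+1}$. We write $z\perp V$ if $\sum_kf_k^Tz_k=0$ for all $f\in V$.

**Lemma 2.** *Under Assumption 1 there is an $S$-invariant space $V$ of exponentially decaying sequences in $\mathbb R^q$, of dimension $r$ with $1\le r\le n$, that has the following properties.*

*(a) The output of every bounded trajectory from $0$ satisfies $z\perp V$.*

*(b) Every exponentially decaying $z\perp V$ is the output of an exponentially decaying trajectory from $0$. If $z$ has a rational generating series, the trajectory can be chosen to have one too.*

**Proof.** Choose $K$ with $A_K=A-BK$ stable and substitute $u_k=u_k'-Kx_k$. The output from $0$ is then $Tu'$, where $T(s)=sH(I-sA_K)^{-1}B$ has full row rank on the unit circle. Let $V=(T\mathcal H_2)^\perp$. This space is $S$-invariant, and it is nonzero because $T(0)=0$.

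For $f\in V$ put $\pi_k=\sum_{i\ge0}(A_K^T)^iH^Tf_{k+i}$. Orthogonality to the impulse responses gives $B^T\pi_{k+1}=0$, and hence $\pi_k=A^T\pi_{k+1}+H^Tf_k$, for $k\ge1$. If $\pi_1=0$, then $P(s)=\sum_{k\ge1}\pi_{k+1}s^{k-1}$ satisfies

$$(A^T-sI)P(s)+H^Tf(s)=0,\qquad B^TP(s)=0 .$$

The matrix in Assumption 1 has full row rank for all but finitely many $\lambda$, so $f=0$. Thus $f\mapsto\pi_1$ is injective and $r\le n$. The powers of $S$ tend to zero on the finite-dimensional space $V$, so its elements decay exponentially. Claim (a) follows by expanding $Tu'$ into impulse responses, all sums being absolutely convergent.

For (b) we use inner–outer factorisation [19, Ch. 7], transferred to the disc. A stable real-rational $T$ of full row rank on the circle factors as $T=\theta T_o$. Here $\theta$ is square, stable, rational and unitary on the circle, and $T_o$ is stable with a stable rational right inverse $T_o^R$.

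It follows that $T\mathcal H_2=\theta\mathcal H_2$ is closed, so $z=\theta\nu$ with $\nu\in\mathcal H_2$. The function $\nu(s)=\theta(1/s)^Tz(s)$ is analytic near the circle, and it is rational if $z$ is. Take $u'=T_o^R\nu$. ∎

### 4.2 The interface

Equip $V$ with the weighted inner product

$$\langle f,g\rangle_v=\sum_{k\ge1}v_kf_k^Tg_k,\qquad v_k=k^{3/4}.$$

Let the columns of $\Lambda_k\in\mathbb R^{q\times r}$ be the $k$th entries of an orthonormal basis, so that $\sum_kv_k\Lambda_k^T\Lambda_k=I$. By Lemma 2(a) there is a matrix $G$ such that

$$\sum_{k\ge1}\Lambda_k^Tz_k=Gx\quad\text{for every bounded trajectory from }x.\tag{2}$$

For a horizon $M\le\infty$ put $Q_M=\sum_{k\le M}v_k\Lambda_k^T\Lambda_k$. This matrix tends to $I$, so for large $M$ we can define

$$\Theta^M_j=v_j\Lambda_jQ_M^{-1}\quad(j\le M),\qquad \Theta_j^M=0\quad(j>M).$$

Since $\sum_j\Lambda_j^T\Theta_j^M=I$, the sequence $(\Theta^M_jGx-HA_K^{j-1}x)_j$ is orthogonal to $V$ for every $x$. Apply Lemma 2(b) with $x$ running through a basis. This gives exponentially decaying matrices $X_j,U_j$ with

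$$X_1=I,\qquad X_{j+1}=AX_j+BU_j,\qquad HX_j=\Theta_j^MG .$$

The interface $\mathcal F_M$ is

$$\mu(t)=\sum_{j=1}^tU_j\,\iota(t+1-j).\tag{3}$$

By (1) it is separated, and $\hat\xi(t)=\sum_{j=1}^tX_j\iota(t+1-j)$. For finite $M$, (3) is a stable time-invariant filter of finite order.

**Remark 1.** For $M=\infty$, the trajectory $(X_jx,U_jx)$ minimises

$$\sum_{j\ge1}j^{-3/4}\|z_j\|^2$$

among bounded trajectories from $x$. Indeed, any other output is $v_j\Lambda_jGx+\delta_j$ with $\delta\perp V$, so the cross term vanishes. The LQ gain corresponds to the exponent $0$.

## 5 Quantification of the precision

**Theorem 1.** *Let the plant satisfy Assumption 1. There is a finite $M_0$, depending on the plant only, such that for $M_0\le M\le\infty$ and in every environment*

$$\varepsilon(\mathcal F_M)\le220\sqrt r\,\varepsilon^\star\le220\sqrt n\,\varepsilon^\star .$$

The bound involves neither the locations of poles and zeros nor the noise levels. We have not optimised the constant.

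The proof expresses the output under (3) through the output under an arbitrary competitor, by means of the kernel

$$\Psi_{jk}=\Lambda_j\Lambda_k^T,\qquad \kappa_j=\operatorname{trace}\Psi_{jj}.$$

Orthonormality gives

$$f_j=\sum_kv_k\Psi_{jk}f_k\ \ (f\in V),\qquad \kappa_j=\sum_kv_k\|\Psi_{jk}\|_F^2,\qquad \sum_jv_j\kappa_j=r.\tag{4}$$

For an interval $I$ of integers, let $\Psi_{j,I}$ be the block row $[\Psi_{jk}]_{k\in I}$. Put $d_N=Nv_N\kappa_N$. We need two estimates, which will be used for columns before and after $j$, respectively.

**Lemma 3.** *The sequence $\kappa_j$ is nonincreasing, and for all $j,N\ge1$*

$$\|\Psi_{j,[N,2N)}\|^2\le\frac{5}{2v_N}\,(\kappa_j-\kappa_{j+2N}).\tag{5}$$

*Moreover $\sum_{i\ge0}d_{2^i}\le\frac52r$.*

**Proof.** Let $h\ge1$, $\eta\in\mathbb R^q$ and $f\in V$. Since $S^hf\in V$, (4) gives $f_{j+h}=\sum_kv_k\Psi_{jk}f_{k+h}$. By Cauchy–Schwarz,

$$|\eta^Tf_{j+h}|^2\le\|f\|_v^2\sum_k\frac{v_k^2}{v_{k+h}}\|\Psi_{jk}^T\eta\|^2 .$$

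The supremum of the left side over $\|f\|_v\le1$ is $\|\Lambda_{j+h}^T\eta\|^2$. Sum over an orthonormal basis of vectors $\eta$ and subtract from the second identity in (4). This yields

$$\kappa_j-\kappa_{j+h}\ge\sum_kv_k\Big(1-\frac{v_k}{v_{k+h}}\Big)\|\Psi_{jk}\|_F^2 .$$

Every term is nonnegative. For $k\le h$ the bracket is at least $1-2^{-3/4}>\frac25$, and $h=2N$ gives (5).

If $J$ is a power of two, then $\sum_{J/2<j\le J}v_j\ge\frac47(1-2^{-7/4})J^{7/4}\ge\frac25Jv_J$. Monotonicity gives $d_J\le\frac52\sum_{J/2<j\le J}v_j\kappa_j$. Sum over $J$ and use (4). ∎

**Lemma 4.** *For all $j,N\ge1$,*

$$\|\Psi_{j,[2N,4N)}\|^2\le\frac1{v_N}\Big(\frac{12\,\kappa_j\,d_N}{Nv_j}\Big)^{1/2}.\tag{6}$$

**Proof.** Fix a unit vector $\eta$ and define $f\in V$ by $f_k=\Psi_{jk}^T\eta$. Then $\|f\|_v^2\le\kappa_j$, and $\langle g,f\rangle_v=\eta^Tg_j$ for all $g\in V$. Let $R$ be the $N\times N$ Toeplitz matrix

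$$R_{il}=\langle S^{|i-l|}f,f\rangle_v=\eta^Tf_{j+|i-l|},\qquad 0\le i,l<N.$$

It satisfies $\|R\|_F^2\le2N\sum_{k\ge j}\|f_k\|^2\le2N\kappa_j/v_j$.

We claim that $R$ dominates the Gram matrix of $f,Sf,\dots,S^{N-1}f$. For $b\in\mathbb R^N$ put $g^{(i)}=\sum_{l\ge i}b_lS^{l-i}f$, so that $g^{(i)}=b_if+Sg^{(i+1)}$. The weights increase, so $S$ is a contraction for $\|\cdot\|_v$. Hence

$$\|g^{(i)}\|_v^2\le b_i^2R_{ii}+2\sum_{l>i}b_ib_lR_{il}+\|g^{(i+1)}\|_v^2 .$$

Summing over $i$ gives $\|g^{(0)}\|_v^2\le b^TRb$, as claimed.

The operator $Y=\sum_{l<N}\langle\cdot,S^lf\rangle_vS^lf$ on $V$ has the same nonzero eigenvalues as this Gram matrix. Therefore $\|Y\|_F\le\|R\|_F$.

Let $W$ be the self-adjoint operator on $V$ with $\langle Wg,g\rangle_v=\sum_{N\le k<4N}v_k\|g_k\|^2$. Since $0\preceq W\preceq I$,

$$\|W\|_F^2\le\operatorname{trace}W=\sum_{N\le k<4N}v_k\kappa_k\le\kappa_N\int_N^{4N}x^{3/4}\,dx\le6d_N .$$

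For each $l<N$, the indices $k+l$ with $N\le k<4N$ cover $[2N,4N)$. Consequently

$$Nv_N\sum_{2N\le k<4N}\|f_k\|^2\le\sum_{l<N}\langle WS^lf,S^lf\rangle_v=\operatorname{trace}(WY)\le\Big(\frac{12N\kappa_jd_N}{v_j}\Big)^{1/2}.$$

Taking the supremum over $\eta$ proves (6). ∎

**Proof of Theorem 1.** Let $\zeta$ be the output deviation under any interface with finite precision $\varepsilon$. By Lemma 1, $e$ and $\iota$ are then bounded in $L^2$. Hence $\mathcal F_M$ also keeps $\xi$ and $\mu$ bounded in $L^2$. Its output deviation is

$$\zeta^M(t)=He(t)+\sum_{j=1}^t\Theta_j^MG\,\iota(t+1-j).\tag{7}$$

The terms are mutually orthogonal. The first equals $\zeta(t)-\mathbb E_t\zeta(t)$, so its norm is at most $\varepsilon$.

*Step 1: representation through the competitor.* Fix $t$ and put

$$Z_{jk}=\Delta_{t+1-j}\,\zeta(t+k-j)\qquad(1\le j\le t,\ k\ge1),$$

with $Z_{jk}=0$ for $j>t$. By Lemma 1, row $j\le t$ is the output of an $L^2$-bounded trajectory from $\iota(t+1-j)$. Pairing it with any scalar random variable in $L^2$ gives a bounded deterministic trajectory. So (2) yields

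$$G\iota(t+1-j)=\sum_k\Lambda_k^TZ_{jk},\qquad \Theta_j^\infty G\iota(t+1-j)=v_j\sum_k\Psi_{jk}Z_{jk}.\tag{8}$$

The entries on a diagonal $k-j=\ell$ are distinct martingale increments of the single variable $\zeta(t+\ell)$. Their squared norms therefore sum to at most $\varepsilon^2$. Counting diagonals, we obtain for any intervals $I',I$

$$\sum_{j\in I'}\sum_{k\in I}\|Z_{jk}\|_{L^2}^2\le(|I'|+|I|)\,\varepsilon^2 .\tag{9}$$

For $J$ a power of two, define

$$\Sigma(J,I)=\sum_{J\le j<2J}\Big\|v_j\sum_{k\in I}\Psi_{jk}Z_{jk}\Big\|_{L^2}^2 .$$

Given $J$, the columns are partitioned into the early blocks $[N,2N)$ with $N=2^{-i}J\ge1$ and the late blocks $[2N,4N)$ with $N=2^iJ$, where $i\ge0$.

*Step 2: early blocks.* Let $N=2^{-i}J$, and split $[J,2J)$ into intervals $[a,a+N)$. On each of them, the right side of (5) is at most $\frac5{2v_N}(\kappa_a-\kappa_{a+3N})$, and (9) contributes $2N\varepsilon^2$. The differences $\kappa_a-\kappa_{a+3N}$ telescope to at most $3\kappa_J$. Thus

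$$\Sigma(J,[N,2N))\le v_{2J}^2\cdot\frac5{2v_N}\cdot3\kappa_J\cdot2N\varepsilon^2\le43\cdot2^{-i/4}\,d_J\,\varepsilon^2 .$$

*Step 3: late blocks.* Let $N=2^iJ$. Now (9) contributes at most $3N\varepsilon^2$, and (6) gives

$$\Sigma(J,[2N,4N))\le\frac{v_{2J}^{3/2}}{v_N}\Big(\frac{12\kappa_Jd_N}{N}\Big)^{1/2}3N\varepsilon^2\le23\cdot2^{-i/4}\sqrt{d_Jd_N}\;\varepsilon^2 .$$

*Step 4: summation.* For fixed $i$, Lemma 3 and Cauchy–Schwarz bound both $\sum_Jd_J$ and $\sum_J(d_Jd_{2^iJ})^{1/2}$ by $\frac52r$. Minkowski's inequality over the blocks now gives

$$\Big(\sum_{j=1}^t\|\Theta_j^\infty G\iota(t+1-j)\|_{L^2}^2\Big)^{1/2}\le\frac{\sqrt{107.5}+\sqrt{57.5}}{1-2^{-1/8}}\sqrt r\,\varepsilon\le217\sqrt r\,\varepsilon .$$

*Step 5: finite horizon.* By (8), $\|G\iota(l)\|_{L^2}\le\varepsilon\sum_k\|\Lambda_k\|$ for every $l$. Also $\sum_j\|\Theta_j^M-\Theta_j^\infty\|\to0$ as $M\to\infty$. Choose $M_0$ so that the product of these two sums is at most $1$ for all $M\ge M_0$. This choice depends on the plant only. By (7),

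$$\|\zeta^M(t)\|_{L^2}\le(2+217\sqrt r)\,\varepsilon\le220\sqrt r\,\varepsilon .$$

Take the supremum over $t$ and the infimum over competitors. ∎

**Remark 2.** With weights $k^\alpha$, the decay factors in Steps 2 and 3 become $2^{-i(1-\alpha)}$ and $2^{-i(\alpha-1/2)}$. Any $\alpha\in(\frac12,1)$ therefore gives the order $\sqrt r$. The environment enters only through (1) and Lemma 1. The theorem thus also holds for time-varying $C,E,F$, and for independent zero-mean non-Gaussian noise of finite variance if the observer computes the conditional mean.

## 6 Limits of separation

The first two lower bounds use the same family of plants. Let $p(s)=\sum_ip_is^i$ be a real polynomial of degree at most $n-2$, whose zeros are simple and lie in the open unit disc. Let $A$ have ones on its superdiagonal and zeros elsewhere, and put $B=(p_0,\dots,p_{n-1})^T$ and $H=(1,0,\dots,0)$. The transfer function is $sp(s)$ and $A$ is nilpotent, so Assumption 1 holds.

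To a real polynomial $\chi\neq0$ with $\deg\chi<\deg p$ we attach the environment

$$C=I,\quad E=F=0,\quad \xi(0)=\beta\,(0,0,\chi_0,\dots,\chi_{n-3})^T,\quad\beta\sim\mathcal N(0,1).$$

Here $\hat\xi(0)=0$ and $\hat\xi(t)=\xi(t)$ for $t\ge1$. An input $\mu(s)=\beta s\,h(s)$ produces

$$\zeta(s)=\beta s^2g(s),\qquad g=\chi+ph .$$

Write $\|g\|_\infty=\sup_k|g_k|$. We use two observations.

**(O1)** A separated interface produces a series $g$ that depends linearly on $\chi$. If its precision is finite, that precision equals $\|g\|_\infty$. In that case $h$ is bounded, so $g=\chi$ at the zeros of $p$.

**(O2)** If $g$ is any bounded real sequence with $g=\chi$ at the zeros of $p$, then $\varepsilon^\star\le\|g\|_\infty$. Indeed, $\beta$ can be read from $\tilde y(0)$, and $h=(g-\chi)/p$ is bounded. Boundedness holds because, if a bounded $f$ vanishes at $\lambda$ with $|\lambda|<1$, then $f/(s-\lambda)$ has the bounded coefficients $\sum_{i\ge0}\lambda^if_{k+1+i}$.

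### 6.1 The square root is necessary

**Theorem 2.** *For every $n\ge4$ there is a plant of order $n$ with $m=q=1$, satisfying Assumption 1, on which every separated interface has loss at least $\sqrt{(n-3)/3}$.*

Together with Theorem 1, this shows that the worst-case price of separation under Assumption 1 is $\Theta(\sqrt n)$.

**Proof.** Let $d=\lfloor(n-2)/2\rfloor$, and choose $\omega_1,\dots,\omega_d$ so that $\omega_1,\dots,\omega_d,\pi$ are linearly independent over $\mathbb Q$. Let $p$ have the $2d$ zeros $\rho e^{\pm\mathrm i\omega_l}$, with $\rho\in(0,1)$ fixed below. For $k\ge0$ put

$$\tau_k=(1-\rho)\rho^k,\qquad \phi_k=(\cos k\omega_l,\sin k\omega_l)_{l\le d}\in\mathbb R^{2d},\qquad \mathsf m(g)=\sum_k\tau_k\phi_kg_k .$$

Then $\|\phi_k\|=\sqrt d$. Two bounded real series agree at the zeros of $p$ exactly when their vectors $\mathsf m$ agree. In particular, $\chi\mapsto\mathsf m(\chi)$ is an isomorphism onto $\mathbb R^{2d}$.

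Let $b$ be a unit vector, and regard $b^T\phi_k$ as a random variable under the probabilities $\tau_k$. Its moments are polynomials in $b$, and $\sum_k\tau_ke^{\mathrm ik\omega}\to0$ as $\rho\to1$ whenever $\omega\notin2\pi\mathbb Z$. So each moment converges, uniformly in $b$, to the corresponding moment of $\sum_lc_l\cos\vartheta_l$. Here the $\vartheta_l$ are independent uniform phases, and $c_l$ is the length of the $l$th pair of entries of $b$.

The limiting second moment is $\frac12$. The limiting fourth moment is $\frac34-\frac38\sum_lc_l^4\le\frac34-\frac3{8d}$. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. We may therefore fix $\rho$ so that

$$\sum_k\tau_k|b^T\phi_k|\ge1/\sqrt6\qquad\text{for all unit vectors }b .$$

The left side is the support function of the compact convex set $\{\mathsf m(g):\|g\|_\infty\le1\}$. This set therefore contains the ball of radius $1/\sqrt6$, and (O2) gives

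$$\varepsilon^\star\le\sqrt6\,\|\mathsf m(\chi)\|.\tag{10}$$

Now take a separated interface of finite loss. By (O1) there is a bounded sequence of vectors $a_k$ such that $g_k=a_k^T\mathsf m(\chi)$ and $\sum_k\tau_k\phi_ka_k^T=I_{2d}$. Taking traces shows that $a_k^T\phi_k\ge2d$ for some $k$.

Choose $\chi$ with $\mathsf m(\chi)=\phi_k$. The precision of the interface is then at least $2d$, while $\varepsilon^\star\le\sqrt{6d}$ by (10). The loss is at least $\sqrt{2d/3}\ge\sqrt{(n-3)/3}$. ∎

### 6.2 Selection of the gains $K$ and $L$

**Proposition 1.** *For every $n\ge3$ there is a plant of order $n$, satisfying Assumption 1, on which the LQ interface $\mu=-K^*\hat\xi$ has loss at least $2n-5$.*

**Proof.** Let $N=n-2$ and let $\delta>0$ be small. Give $p$ the zeros $\lambda_l=1-\delta^{2l}$ for $1\le l\le N$, and put $\rho_i=1-\delta^{2i+1}$ for $0\le i\le N$. Define

$$\theta(s)=\prod_{l=1}^N\frac{\lambda_l-s}{1-\lambda_ls},\qquad g_k=\rho_0^k+\sum_{i=1}^N(-1)^i(\rho_i^k-\rho_{i-1}^k).$$

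Then $g_0=1$ and $|g_k|\le\rho_N^k\le1$. Let $\chi$ interpolate $g$ at the zeros of $p$, so that $\varepsilon^\star\le1$ by (O2).

The LQ interface produces the element of least $\mathcal H_2$ norm in $\chi+p\mathcal H_2=g+\theta\mathcal H_2$. The series $s^k\theta$ are orthonormal, so this element is $g-\sum_{k\ge0}\langle g,s^k\theta\rangle s^k\theta$. Its constant coefficient is

$$1-\theta(0)\Big(\theta(\rho_0)+\sum_{i=1}^N(-1)^i\big(\theta(\rho_i)-\theta(\rho_{i-1})\big)\Big).$$

As $\delta\to0$, the $l$th factor of $\theta(\rho_i)$ tends to $-1$ if $l\le i$ and to $1$ otherwise. Thus $\theta(\rho_i)\to(-1)^i$, while $\theta(0)\to1$. The coefficient tends to $-2N=-(2n-4)$, which proves the claim for small $\delta$. ∎

**Proposition 2.** *Let*

$$A=\operatorname{diag}(0,2),\quad B=H^T=(0,1)^T,\quad C=(1,1),\quad E=1,\quad F=I,\quad P_0=\operatorname{diag}(\sigma^2,1).$$

*Then $\varepsilon^\star$ is bounded uniformly in $\sigma>0$. However, every time-invariant linear interface $\mu(t)=\sum_{i=1}^tc_i\tilde y(t-i)$ has precision at least $\sigma$.*

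This plant satisfies Assumption 1. The claim covers all constant gains $K,L$ with the observer started at $x_0$. The proof uses the familiar interpolation constraint at an unstable pole [20].

**Proof.** Use stabilising gains $K,L$, but discard $\tilde y(0)$. Then $\zeta$ does not depend on $\xi_1(0)$, so the precision is finite and independent of $\sigma$.

For a time-invariant interface with $c(s)=\sum_ic_is^i$, the responses of $\zeta$ to $\xi_2(0)$ and $\xi_1(0)$ are the formal series

$$\psi_2=\frac1{1-2s-sc},\qquad \psi_1=sc\,\psi_2=(1-2s)\psi_2-1 .$$

If the precision is finite, $\psi_2$ has bounded coefficients, and hence $\psi_1(\frac12)=-1$. Since $\psi_1(0)=0$, this forces $\|\psi_1\|_\infty\ge1$. As $\xi_1(0)$ is independent of all other inputs, the precision is at least $\sigma$. ∎

## 7 The building case study revisited

The two-zone building of [1, Sec. 7] has two heating inputs, and its specification output consists of the two zone temperatures. The matrix $A$ is stable and $HB$ is invertible. The transfer function is $s(I-sA_{11})^{-1}HB$, where $A_{11}$ is the block of $A$ belonging to the zones.

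Assumption 1 therefore holds, and $V$ consists of the sequences supported at $k=1$. It follows that $HX_j=0$ for $j\ge2$, so (3) reduces to the static gain $K=(HB)^{-1}HA$. This is the gain reported in [1].

For $t\ge1$ and any competitor $\zeta$, (7) becomes

$$\zeta^M(t)=He(t)+H\iota(t)=\zeta(t)-\mathbb E_{t-1}\zeta(t).$$

At $t=0$ all interfaces give the same output. With the time-varying Kalman gain, that design is thus exactly optimal in every environment. The case study could not have revealed the losses in Theorem 2 and Proposition 1, which come from non-minimum-phase zeros.

## 8 Conclusions and future work

For stabilisable, right-invertible plants without zeros on the unit circle, the worst-case price of separation with a linear feedback part is $\Theta(\sqrt n)$. This order is attained by a Kalman filter followed by a law that discounts the output by a power of each innovation's age. After a change of sensors, only the filter needs to be recomputed.

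Two questions remain open. The first concerns plants that are not right-invertible, such as those obtained by appending an input penalty to the output. There $V$ is infinite-dimensional and our proof does not apply. The second is whether a nonlinear feedback part, still designed from the plant alone, can lose less than $\sqrt n$.
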